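\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assp}[theorem]{Assumption}
\newtheorem{expl}[theorem]{Example}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\newenvironment{pf}{\par\noindent\textbf{Proof}: }{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf The Optimal Delay Bound in a Stability Criterion for Highly Nonlinear Stochastic Differential Delay Equations Driven by $G$-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay-dependent criteria for highly nonlinear stochastic differential delay equations turn the constants of a Lyapunov inequality into a bound on the delay. For equations driven by a scalar $G$-Brownian motion, we find the best bound that these constants can give. It is determined by the integral of $\log(1-\rho\sin^2u/u^2)$. Our criterion allows vector states, state-dependent noise, locally Lipschitz coefficients and deterministic measurable delays, which need a density condition only when the Lyapunov inequality has a delayed dissipation term. It gives integrability under the upper expectation, where a theorem of Fei, Fei, Mao and Yan gave it under the lower one. For every larger delay we construct a linear equation that satisfies the Lyapunov inequality and is unstable in mean square. For the scalar equations with additive noise of the earlier theorem, the bound takes a closed form, which is optimal within that class whenever two of the Lyapunov weights satisfy $4\beta_1\beta_2<1$.

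\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 34K50, 93E15.
\end{abstract}

\section{Introduction}

Peng's $G$-expectation \cite{P} describes a noise whose volatility is only known to lie in an interval $[\underline\sigma,\bs]$. It is the supremum $\hE$ of a family of linear expectations \cite{DHP}, and the corresponding infimum is denoted by $\mathcal E$. An estimate under $\hE$ therefore holds in every volatility scenario, while an estimate under $\mathcal E$ concerns the most favourable one. We study the stability of the stochastic differential delay equation driven by $G$-Brownian motion ($G$-SDDE)
\begin{equation}\label{sdde}
dX(t)=f\,dt+g\,d\langle B\rangle(t)+h\,dB(t),\qquad t\ge0,
\end{equation}
where $f,g,h$ are evaluated at $(X(t),X(t-\delta(t)),t)$ and $0\le\delta(t)\le\tau$. The coefficients may grow faster than linearly.

Under a single probability measure, delay-dependent criteria for such equations begin with Fei, Hu, Mao and Shen \cite{FHMS}. Later papers relax the global Lipschitz condition in the delayed variable \cite{FHMS2,XM}, admit non-differentiable delays that satisfy a density condition \cite{DM,XM}, and treat neutral equations \cite{SFFMM} and sampled feedback \cite{LMW}. They also include Markovian switching, which we do not consider. In the $G$-framework, Lu \cite{L} transfers practical exponential stability between equations with and without a small delay when the coefficients are globally Lipschitz.

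Our starting point is the theorem of Fei, Fei, Mao and Yan \cite[Theorem 3.7]{FFMY}. Its two central hypotheses are
\begin{equation}\label{F1}
|f(x,x,t)-f(x,y,t)|\le\varpi|x-y|
\end{equation}
and, for nonnegative functions $U(x,t)$ and $U_1(x,t)$,
\begin{align}\label{F2}
&U_t+U_xf(x,x,t)+G(2U_xg+h^TU_{xx}h)+\beta_1|U_x|^2\nonumber\\
&\qquad+\beta_2|f|^2+\beta_3|g|^2+\beta_4|h|^2\le-\alpha_1U_1(x,t)+\alpha_2U_1(y,t-\delta(t)).
\end{align}
Here $\varpi,\beta_1,\dots,\beta_4$ are positive, and coefficients without arguments are taken at $(x,y,t)$. The theorem also assumes the following.
\begin{itemize}
\item[(S)] The equation is scalar and $h=h(t)$ is bounded and continuous. The functions $f,g$ are locally Lipschitz, with polynomial growth of orders $q_1,q_2$. The delay is differentiable, $\dot\delta\le\bar\delta$ and $0<\alpha_2<\alpha_1(1-\bar\delta)$. One has $\inf_tU(x,t)\to\infty$ as $|x|\to\infty$. Finally, there are $\bar U\in C^{2,1}$, a continuous $H$ and constants $c_1,c_2,c_3\ge0$ with $c_3<c_2(1-\bar\delta)$, $|x|^{2(q_1\vee q_2)}\le\bar U\le H$ and
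\[
\bar U_t+\bar U_xf+G(2\bar U_xg+\bar U_{xx}h^2)\le c_1-c_2H(x,t)+c_3H(y,t-\delta(t)).
\]
\end{itemize}
It asserts that $\mathcal E\int_0^\infty U_1(X(t),t)dt$ and $\sup_t\hE U(X(t),t)$ are finite if
\begin{equation}\label{old}
\tau\le\sqrt{\frac{4\beta_1\beta_2}{3\varpi^2}}\wedge\sqrt{\frac{4\beta_1\beta_3}{3\varpi^2\bs^2}}\wedge\frac{4\beta_1\beta_4}{3\varpi^2\bs^2}.
\end{equation}
For the test equation
\begin{equation}\label{test}
dX(t)=[-X^3(t)-X(t-\delta(t))]dt+\tfrac12e^{-t}dB(t),\qquad\bs=1,
\end{equation}
the bound obtained in \cite{FFMY} is $\tau\le0.08$, with $\dot\delta\le0.1$.

Bounds such as (\ref{old}) come from splitting $X(t)-X(t-\delta(t))$ into its drift and martingale parts and estimating these separately. To our knowledge, the best bound has not been identified, even for classical Brownian motion. It turns out that no choice of weights in the splitting reaches it. Equality would require the drift over a time window to be proportional to the noise over that window, and an adapted drift can only respond to noise that has already occurred. We compute the exact effect of this constraint. Our results are the following.

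(i). We replace (\ref{F1}) and (\ref{F2}) by one weaker inequality, (\ref{H}) below, with constants $\theta,\beta,\gamma$. For locally Lipschitz equations in $\R^d$ with state-dependent noise, we prove that $\hE\int_0^\infty U_1dt$ and $\sup_t\hE U$ are finite provided
\begin{equation}\label{new}
\theta\tau^2\le\beta\quad\mbox{and}\quad-\frac{\beta}{\pi\tau}\int_\R\log\Big(1-\frac{\theta\tau^2}{\beta}\,\frac{\sin^2u}{u^2}\Big)du\le\gamma
\end{equation}
(Theorem \ref{main}). Polynomial growth and the second Lyapunov function are not needed. The delay is deterministic and measurable, and needs a density condition only if $\alpha_2>0$.

(ii). Condition (\ref{new}) is optimal for all $\theta,\beta,\gamma>0$. Whenever it fails, both conclusions fail for some linear autonomous system with constant delay, and this system even satisfies (\ref{F1}) and (\ref{F2}) (Theorem \ref{sharp1}).

(iii). Under the hypotheses (\ref{F1}), (\ref{F2}) and (S) of \cite{FFMY}, the conclusions in (i) hold for
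\begin{equation}\label{add}
\tau\le\frac2\varpi\sqrt{\frac{\beta_1\beta_2\beta_3}{\beta_3+\bs^4\beta_2}},
\end{equation}
whatever the value of $\beta_4$ (Corollary \ref{cor}). For every choice of constants with $4\beta_1\beta_2<1$, this bound is optimal within that class (Theorem \ref{sharp2}).

Optimality refers to the class of equations with given constants. An individual equation may tolerate a longer delay. For (\ref{test}) we obtain stability for every measurable delay with values in $[0,1]$.

Section 2 recalls the framework and proves the inequality behind (\ref{new}). Section 3 contains the stability criterion and its consequences. Section 4 gives the two optimality theorems and returns to (\ref{test}), and Section 5 concludes.

\section{Notations and Preliminaries}

Let $\R_+=[0,\infty)$, let $I_A$ be the indicator of $A$, and let $\|\cdot\|_2$ and $(\cdot,\cdot)$ be the norm and inner product of $L^2(\R_+)$. Fix $0<\underline\sigma\le\bs<\infty$ and put
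\[
\Sigma=[\underline\sigma^2,\bs^2],\qquad G(r)=\tfrac12\max_{a\in\Sigma}ar.
\]
Let $B$ be the canonical process on the space of continuous real paths starting at $0$. It is a $G$-Brownian motion under the $G$-expectation $\hE$. We refer to \cite{P} for the spaces $L^p_G$, $M^p_G$ and the stochastic integrals.

\begin{prop}[\cite{DHP}]
Let $\cP$ be the weak closure of the set of laws of $\int_0^\cdot\sigma_sdw(s)$, where $w$ is a standard Brownian motion and $\sigma$ is adapted with values in $[\underline\sigma,\bs]$. Then $\hE\xi=\sup_{P\in\cP}E^P\xi$ for $\xi\in L^1_G$.
\end{prop}

We use this formula to define $\hE\xi$ for every nonnegative Borel $\xi$, and put $\mathcal E\xi=\inf_{P\in\cP}E^P\xi$. Under each $P\in\cP$, the process $B$ is a continuous martingale with $d\langle B\rangle(t)=a(t)dt$ and $a(t)\in\Sigma$, and the $G$-integrals agree almost surely with the classical ones. A property holds quasi surely (q.s.) if it holds $P$-a.s.\ for all $P\in\cP$. The law of $\bs w$ is denoted by $\bar P$.

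For $0\le\rho\le1$ define
\begin{equation}\label{J}
J(\rho)=-\frac1\pi\int_\R\log\Big(1-\rho\frac{\sin^2u}{u^2}\Big)du=\sum_{n\ge1}\frac{b_n}n\rho^n,\qquad b_n=\frac1\pi\int_\R\Big(\frac{\sin u}u\Big)^{2n}du.
\end{equation}
The $b_n$ decrease, and the first four are $1,\frac23,\frac{11}{20},\frac{151}{315}$. The elementary inequality $\sin^2u/u^2\le3/(3+u^2)$ gives
\[
J(1)\le\frac1\pi\int_\R\log(1+3u^{-2})\,du=2\sqrt3,
\]
so $J$ is continuous on $[0,1]$. Numerically, $J(1)\approx2.55$.

The first lemma finds the worst response of a drift $\phi$ to a unit impulse at time $0$. Logarithmic integrals of this kind are classical for Wiener--Hopf operators \cite{K}, and the cyclic permutation argument in the proof is the one used for random walks by Spitzer \cite{Sp}.

\begin{lemma}\label{det}
Let $\tau,\rho>0$ and $K_\tau\phi(t)=\int_{(t-\tau)^+}^t\phi(u)du$. Then
\[
\sup_{\phi\in L^2(\R_+)}\Big\{\frac\rho{\tau^2}\|I_{[0,\tau]}+K_\tau\phi\|_2^2-\|\phi\|_2^2\Big\}=
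\begin{cases}J(\rho)/\tau,&\rho\le1,\\ \infty,&\rho>1.\end{cases}
\]
\end{lemma}

\begin{pf}
The substitution $\phi(t)=\tau^{-1}\tilde\phi(t/\tau)$ reduces the claim to $\tau=1$. If $\rho>1$, the choice $\phi=I_{[0,L]}$ gives at least $\rho(L-1)-L$, which is unbounded in $L$.

Let $\rho<1$, and put $K=K_1$ and $c(u)=(1-|u|)^+$. The operator $A=K^*K$ is nonnegative, has norm at most $1$, and has kernel $c(u-s)$ on $\R_+^2$. Also $K^*I_{[0,1]}=c$ on $\R_+$. The expression in braces is thus $\rho+2\rho(c,\phi)-((1-\rho A)\phi,\phi)$, and its maximum is
\begin{equation}\label{neu}
\rho+\rho^2(c,(1-\rho A)^{-1}c)=\rho+\sum_{n\ge2}\rho^n(c,A^{n-2}c).
\end{equation}
With $s_0=s_n=0$,
\[
(c,A^{n-2}c)=\int_{\R_+^{n-1}}\prod_{i=1}^nc(s_i-s_{i-1})\,ds_1\cdots ds_{n-1}.
\]
The same integral over $\R^{n-1}$ is the convolution power $c^{*n}(0)$. This equals $b_n$, because the Fourier transform of $c$ at $2u$ is $\sin^2u/u^2$. Cyclic permutations of the $n$ increments $s_i-s_{i-1}$ preserve both the integrand and Lebesgue measure. If $s_0,\dots,s_{n-1}$ are distinct, exactly one of these permutations makes the first $n-1$ partial sums positive, namely the one that starts from the smallest $s_i$. Hence $(c,A^{n-2}c)=b_n/n$, and (\ref{neu}) equals $J(\rho)$.

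The expression in braces is continuous and increasing in $\rho$. Taking the supremum over $\rho<1$ therefore settles the case $\rho=1$.
\end{pf}

The next lemma replaces the splitting estimate. It is related to mixed $H_2/H_\infty$ analysis, where an entropy integral measures the response of a linear time-invariant system to white noise and a causal disturbance \cite{MG,ZGBD}. We need a version for general martingales and time-varying kernels.

\begin{lemma}\label{key}
On a filtered probability space, let $v$ be a progressively measurable $\R^d$-valued process with $E\int_0^\infty|v|^2du<\infty$, and let $M$ be a continuous $L^2$-bounded $\R^d$-valued martingale with $M(0)=0$. Let $\Gamma$ be a deterministic real Borel function with $|\Gamma(t,u)|\le I_{[t-\tau,t]}(u)$, and put
\[
Y(t)=\int_0^t\Gamma(t,u)\big(v(u)du+dM(u)\big).
\]
Then, for $0<\rho\le1$,
\begin{equation}\label{keyineq}
\int_0^\infty E|Y(t)|^2dt\le\frac{\tau^2}\rho E\int_0^\infty|v(u)|^2du+\frac{\tau J(\rho)}\rho E|M(\infty)|^2.
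\end{equation}
\end{lemma}

\begin{pf}
Fix $\e>0$ and put $\tau'=\tau+\e$. By Lemma \ref{det} and homogeneity,
\begin{equation}\label{hom}
\|mI_{[0,\tau']}+K_{\tau'}\phi\|_2^2\le\frac{\tau'^2}\rho\|\phi\|_2^2+\frac{\tau'J(\rho)}\rho m^2
\end{equation}
for $m>0$, and by continuity also for $m=0$. Consider the mutually orthogonal projections
\[
D_{-1}=E[\,\cdot\,|\mathcal F_0],\qquad D_j=E[\,\cdot\,|\mathcal F_{(j+1)\e}]-E[\,\cdot\,|\mathcal F_{j\e}]\quad(j\ge0).
\]
Set $\phi_j(u)=(E|D_jv(u)|^2)^{1/2}$ and $m_j=(E|D_jM(\infty)|^2)^{1/2}$. Then
\begin{gather*}
\sum_j\phi_j(u)^2=E|v(u)|^2,\qquad\sum_jm_j^2=E|M(\infty)|^2,\\
\sum_jE|D_jY(t)|^2=E|Y(t)|^2.
\end{gather*}
Let $j\ge0$. Since $v$ is adapted, $\phi_j$ vanishes a.e.\ on $[0,j\e]$. Since $\Gamma$ is deterministic,
\[
D_jY(t)=\int_0^t\Gamma(t,u)D_jv(u)du+\int_{j\e}^{(j+1)\e}\Gamma(t,u)dM(u).
\]
The last integral has $L^2$ norm at most $m_j$, and it vanishes unless $j\e\le t\le j\e+\tau'$. Minkowski's inequality gives
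\[
(E|D_jY(t)|^2)^{1/2}\le K_{\tau'}\phi_j(t)+m_jI_{[j\e,j\e+\tau']}(t).
\]
Moving the time origin to $j\e$ and applying (\ref{hom}), we get
\[
\int_0^\infty E|D_jY(t)|^2dt\le\frac{\tau'^2}\rho\|\phi_j\|_2^2+\frac{\tau'J(\rho)}\rho m_j^2.
\]
This also holds for $j=-1$, where $m_{-1}=0$ and no shift is needed. Sum over $j$ and let $\e\to0$.
\end{pf}

\section{Delay-Dependent Asymptotic Stability of $G$-SDDEs}

Let $f,g,h:\R^d\times\R^d\times\R_+\to\R^d$ and $\delta:\R_+\to[0,\tau]$ be Borel functions, where $\tau>0$. We consider (\ref{sdde}) with nonrandom initial data $\eta\in C([-\tau,0];\R^d)$, and write $\|\eta\|=\sup|\eta|$.

\begin{assp}\label{A1}
The functions $f,g,h$ are locally Lipschitz in $(x,y)$, uniformly in $t$, and their values at $(0,0,t)$ are bounded in $t$.
\end{assp}

\begin{assp}\label{A2}
There are functions $U\in C^{2,1}(\R^d\times\R_+;\R_+)$ and $U_1\in C(\R^d\times[-\tau,\infty);\R_+)$, and constants $\theta,\beta,\gamma,\alpha_1>0$ and $\alpha_2\ge0$, such that
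\begin{align}\label{H}
&U_t+U_x(f+ag)+\tfrac a2h^TU_{xx}h+\beta|f+ag|^2+\gamma a|h|^2\nonumber\\
&\qquad\le\theta|x-y|^2-\alpha_1U_1(x,t)+\alpha_2U_1(y,t-\delta(t))
\end{align}
for all $x,y\in\R^d$, $t\ge0$ and $a\in\Sigma$.
\end{assp}

\begin{assp}\label{A3}
Either $\alpha_2=0$, in which case we put $\nu=0$, or there is $\nu<\alpha_1/\alpha_2$ such that
\[
\int_0^T\varphi(t-\delta(t))dt\le\nu\int_{-\tau}^T\varphi(t)dt
\]
for all $T>0$ and all continuous $\varphi\ge0$.
\end{assp}

The last inequality holds with $\nu=1/(1-\bar\delta)$ if $\dot\delta\le\bar\delta<1$. It also holds, with a suitable $\nu$, under the density condition of Dong and Mao \cite{DM}.

The solution is constructed by truncation. For an integer $k>\|\eta\|$, replace $x$ and $y$ in the coefficients by their projections onto the ball of radius $k$. The new coefficients are bounded and globally Lipschitz, so the usual Picard iteration \cite{G,P} gives a unique continuous solution $X_k$. Measurability in $t$ is enough for this, since a bounded adapted measurable map from $[0,T]$ to $L^2_G$ belongs to $M^2_G(0,T)$. By pathwise uniqueness under each $P\in\cP$, the processes $X_k$ and $X_{k+1}$ agree q.s.\ up to $\sigma_k=\inf\{t\ge0:|X_k(t)|\ge k\}$. This defines a unique solution $X$ up to $\lim_k\sigma_k$.

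In the proofs below we fix $P\in\cP$ and $T>0$, and write $E=E^P$ and $S=T\wedge\sigma_k$. Coefficients are evaluated along the solution, and $v=f+a(t)g$, so that $dX=v\,dt+h\,dB$. For $\lambda\ge0$ put
\begin{gather*}
\bar\alpha_\lambda=\alpha_1-\alpha_2\nu e^{\lambda\tau},\qquad C_\lambda=U(\eta(0),0)+\alpha_2\nu e^{\lambda\tau}\int_{-\tau}^0U_1(\eta(s),s)ds,\\
\mathcal D_\lambda=E\int_0^Se^{\lambda t}\big(\beta|v|^2+\gamma a(t)|h|^2\big)dt.
\end{gather*}
The coefficients are bounded on $[0,S]$, so $\mathcal D_\lambda$ is finite.

\begin{lemma}\label{ito}
Under Assumptions \ref{A1}--\ref{A3},
\begin{align}\label{itoineq}
&E[e^{\lambda S}U(X(S),S)]+E\int_0^Se^{\lambda t}(\bar\alpha_\lambda U_1-\lambda U)(X(t),t)dt+\mathcal D_\lambda\nonumber\\
&\qquad\le C_\lambda+\theta E\int_0^Se^{\lambda t}|X(t)-X(t-\delta(t))|^2dt.
\end{align}
\end{lemma}

\begin{pf}
Apply It\^o's formula under $P$ to $e^{\lambda t}U(X(t),t)$ on $[0,S]$, and use (\ref{H}) with $a=a(t)$. The stochastic integral has a bounded integrand and hence mean zero. For the term containing $\alpha_2$, use $e^{\lambda t}\le e^{\lambda\tau}e^{\lambda(t-\delta(t))}$ and apply Assumption \ref{A3} pathwise to $\varphi(t)=e^{\lambda t}U_1(X(t),t)$.
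\end{pf}

\begin{prop}\label{glob}
Under Assumptions \ref{A1}--\ref{A3}, equation (\ref{sdde}) has a unique global solution, and $\hE\sup_{-\tau\le t\le T}|X(t)|^2<\infty$ for every $T$.
\end{prop}

\begin{pf}
Let $\psi(T)=E\sup_{-\tau\le t\le T\wedge\sigma_k}|X(t)|^2$. Lemma \ref{ito} with $\lambda=0$ gives $\mathcal D_0\le C_0+4\theta\int_0^T\psi(t)dt$. The Cauchy--Schwarz and Doob inequalities give
\[
\psi(T)\le3\|\eta\|^2+(3T/\beta+12/\gamma)\mathcal D_0.
\]
By Gronwall's lemma, $\psi(T)$ is bounded uniformly in $k$ and $P$. Since $k^2P(\sigma_k\le T)\le\psi(T)$, we have $\sigma_k\to\infty$ q.s. The moment bound follows by monotone convergence.
\end{pf}

Define
\begin{equation}\label{taustar}
\tau_0=\sqrt{\beta/\theta},\qquad\tau^*=\max\big\{s\in(0,\tau_0]:\ \beta J(s^2/\tau_0^2)\le\gamma s\big\}.
\end{equation}
By (\ref{J}), the function $J(s^2/\tau_0^2)/s$ is continuous and strictly increasing, and tends to $0$ with $s$. So $\tau^*$ is well defined, and $\tau\le\tau^*$ is the same as (\ref{new}).

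\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\tau\le\tau^*$. Then for every $\eta$ the solution of (\ref{sdde}) satisfies
\begin{equation}\label{concl}
\hE\int_0^\infty U_1(X(t),t)dt<\infty\qquad\mbox{and}\qquad\sup_{t\ge0}\hE U(X(t),t)<\infty.
\end{equation}
\end{theorem}

\begin{pf}
We keep the weight $e^{\lambda t}$ for later use. Suppose that $\lambda\ge0$ satisfies
\begin{equation}\label{lam}
\rho:=e^{\lambda\tau}\theta\tau^2/\beta\le1,\qquad\beta J(\rho)\le\gamma\tau.
\end{equation}
By hypothesis, $\lambda=0$ does. Apply Lemma \ref{key} under $P$ with the drift $e^{\lambda u/2}v(u)I_{[0,S]}(u)$ and with
\[
M(t)=\int_0^{t\wedge S}e^{\lambda u/2}h\,dB(u),\qquad\Gamma(t,u)=e^{\lambda(t-u-\tau)/2}I_{[t-\delta(t),t]}(u).
\]
For each $t\ge\tau$ we have $Y(t)=e^{\lambda(t-\tau)/2}(X(t)-X(t-\delta(t)))$ a.s.\ on $\{t\le S\}$. Multiplying (\ref{keyineq}) by $\theta e^{\lambda\tau}=\rho\beta/\tau^2$ yields
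\begin{align*}
&\theta E\int_{\tau\wedge S}^Se^{\lambda t}|X(t)-X(t-\delta(t))|^2dt\\
&\qquad\le E\int_0^Se^{\lambda t}\Big(\beta|v|^2+\frac{\beta J(\rho)}\tau a(t)|h|^2\Big)dt\le\mathcal D_\lambda.
\end{align*}
We insert this into (\ref{itoineq}), cancel $\mathcal D_\lambda$, and bound the integral over $[0,\tau\wedge S]$ directly:
\begin{align}\label{master}
&E[e^{\lambda S}U(X(S),S)]+E\int_0^Se^{\lambda t}(\bar\alpha_\lambda U_1-\lambda U)(X(t),t)dt\nonumber\\
&\qquad\le C_\lambda':=C_\lambda+4\theta\tau e^{\lambda\tau}\,\hE\sup_{-\tau\le t\le\tau}|X(t)|^2.
\end{align}
The constant $C_\lambda'$ is finite by Proposition \ref{glob}, and it does not depend on $k$, $T$ or $P$. Take $\lambda=0$ and let $k\to\infty$. Fatou's lemma gives
\[
EU(X(T),T)+\bar\alpha_0E\int_0^TU_1(X(t),t)dt\le C_0'.
\]
Since $\bar\alpha_0>0$, taking the supremum of each term over $T$ and $P$ proves (\ref{concl}).
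\end{pf}

\begin{rmk}\label{compare}{\rm
Put $r=\tau/\tau_0$ and $\Lambda=\gamma/\sqrt{\theta\beta}$. The condition $\tau\le\tau^*$ says that $r\le1$ and
\[
J(r^2)/r=r+\tfrac13r^3+\tfrac{11}{60}r^5+\cdots\le\Lambda.
\]
Since $b_n/n\le1/(2n-1)$, the explicit bound $\tau\le\tau_0\tanh\Lambda$ is sufficient. For comparison, splitting the increment by $|\xi+\zeta|^2\le2|\xi|^2+2|\zeta|^2$ requires $r\le2^{-1/2}\wedge(\Lambda/2)$. Splitting with the best weights requires $r^2+r/\Lambda\le1$, that is, $r+r^3+r^5+\cdots\le\Lambda$. Both bounds are strictly smaller than $\tau^*$ for every $\Lambda$, and neither reaches $\tau_0$. In contrast, $\tau^*=\tau_0$ as soon as $\Lambda\ge J(1)$. Beyond this finite threshold, the noise does not reduce the admissible delay at all.
}\end{rmk}

We now return to (\ref{F1}) and (\ref{F2}). To their constants we associate
\begin{equation}\label{dict}
\theta=\frac{\varpi^2}{4\beta_1},\qquad\frac1\beta=\frac1{\beta_2}+\frac{\bs^4}{\beta_3},\qquad\gamma=\frac{\beta_4}{\bs^2}.
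\end{equation}
Then $\tau_0$ is the right side of (\ref{add}). If $g\equiv0$, we may take $\beta=\beta_2$ instead.

\begin{coro}\label{cor}
Let Assumptions \ref{A1} and \ref{A3} hold, and let (\ref{F1}) and (\ref{F2}) hold with $U,U_1$ in the classes of Assumption \ref{A2} and $\alpha_1>0$, $\alpha_2\ge0$.

{\rm(a)} Assumption \ref{A2} holds with the constants (\ref{dict}), so (\ref{concl}) holds for $\tau\le\tau^*$.

{\rm(b)} If moreover $h=h(t)$ is continuous and $\inf_tU(x,t)\to\infty$ as $|x|\to\infty$, then (\ref{concl}) holds for $\tau\le\tau_0$. This applies in particular under {\rm(S)}.
\end{coro}

\begin{pf}
(a) For $a\in\Sigma$ we have $ar/2\le G(r)$ and $\gamma a\le\beta_4$. By (\ref{F1}) and the Cauchy--Schwarz inequality,
\[
U_x[f(x,y,t)-f(x,x,t)]\le\beta_1|U_x|^2+\theta|x-y|^2,\qquad\beta|f+ag|^2\le\beta_2|f|^2+\beta_3|g|^2.
\]
Thus (\ref{F2}) implies (\ref{H}).

(b) We first show that $h$ is square integrable. Let $u_R(s)=\min_{|y|\le R}U_1(y,s)$, let $y_R(s)$ be a Borel choice of minimizer, and let $u=\inf_Ru_R$. Under $\bar P$ consider the equation without delay
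\[
dZ=[f(Z,Z,t)+\bs^2g(Z,y_R(t-\delta(t)),t)]dt+h(t)dB(t),\qquad Z(0)=0.
\]
By (\ref{F2}), the drift of $U(Z(t),t)$ is at most $-\beta_4|h(t)|^2-\alpha_1u(t)+\alpha_2u_R(t-\delta(t))$. This is deterministic and locally bounded, and $U$ is radially unbounded, so $Z$ does not explode. Localizing and taking expectations, we find
\[
\beta_4\int_0^T|h|^2dt\le U(0,0)-\alpha_1\int_0^Tu\,dt+\alpha_2\nu\int_{-\tau}^Tu_R\,dt.
\]
As $R\to\infty$, the right side tends to a limit not exceeding $U(0,0)+\alpha_2\nu\int_{-\tau}^0u\,dt$. Hence $\int_0^\infty|h|^2dt<\infty$.

For any $L>0$, the function $U+L\int_t^\infty|h|^2ds$ now satisfies (\ref{F2}) with $\beta_4+L$ in place of $\beta_4$. For large $L$ the new constants give $\Lambda\ge J(1)$, so $\tau^*=\tau_0$ and (a) applies.
\end{pf}

\begin{rmk}{\rm
The bound (\ref{old}) gives $\theta\tau^2/\beta\le(1+\bs^2)/3$, so Corollary \ref{cor} contains \cite[Theorem 3.7]{FFMY} when $\bs^2\le2$. For larger $\bs$ that theorem needs a correction. The squared $d\langle B\rangle$-integral is estimated there with the factor $\bs^2$, where $\bs^4$ is required. Theorem \ref{sharp2} below, with $\underline\sigma^2=\bs^2>2$, $\beta_3=\bs^2\beta_2$ and $\beta_4$ large, is a counterexample to the printed statement. With $\bs^4$ in its middle term, (\ref{old}) gives $\theta\tau^2/\beta\le2/3$ and is covered for every $\bs$.
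}\end{rmk}

We close this section with convergence in the mean and along paths.

\begin{prop}\label{mom}
Let Assumptions \ref{A1}--\ref{A3} hold with $\tau<\tau^*$, and suppose that $U\le\e+LU_1$ for some $\e\ge0$ and $L>0$. Then there is $\lambda>0$ such that every solution satisfies
\[
\hE U(X(t),t)\le\e+C_\lambda'e^{-\lambda t},\qquad t\ge0.
\]
In particular, $\hE U(X(t),t)\to0$ if such an $L$ exists for each $\e>0$.
\end{prop}

\begin{pf}
Both inequalities in (\ref{lam}) are strict at $\lambda=0$. Choose $\lambda>0$ so small that they still hold and $\lambda L\le\bar\alpha_\lambda$. Then $\bar\alpha_\lambda U_1-\lambda U\ge-\lambda\e$, and (\ref{master}) gives $E[e^{\lambda S}U(X(S),S)]\le C_\lambda'+\e e^{\lambda T}$. Let $k\to\infty$ and take the supremum over $P$.
\end{pf}

\begin{prop}\label{qs}
In the setting of Theorem \ref{main}, suppose that $\inf_tU(x,t)\to\infty$ as $|x|\to\infty$, and that $U_1(x,t)\ge W(x)$ for a continuous $W$ which is positive for $x\ne0$. Then $X(t)\to0$ q.s.
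\end{prop}

\begin{pf}
Fix $P\in\cP$. By (\ref{master}), $P(\sigma_k<\infty)\inf_{|x|=k,\,t\ge0}U(x,t)\le C_0'$. So the events $\{\sigma_k=\infty\}$ increase to an event of probability one.

Choose $\varphi\in C^2(\R^d;\R_+)$ with compact support in $\R^d\setminus\{0\}$ and equal to $1$ on $\{1/k\le|x|\le k\}$. Up to $\sigma_k$, the process $\varphi(X(t))$, its drift and its squared diffusion coefficient are bounded, and they vanish when $X(t)$ is outside the support of $\varphi$. All three are therefore bounded in absolute value by a constant times $W(X(t))$. As $E\int_0^\infty W(X(t))dt<\infty$, the process $\varphi(X(t\wedge\sigma_k))$ is the sum of a process of integrable variation and an $L^2$-bounded martingale, and so converges a.s. On $\{\sigma_k=\infty\}$ it is also integrable in time, so its limit is $0$ and $\limsup_t|X(t)|\le1/k$. Let $k\to\infty$.
\end{pf}

\section{Instability and Stability Examples for $G$-SDDEs}

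We first show that $\tau^*$ cannot be increased. The idea is to build the worst drift of Lemma \ref{det} from auxiliary coordinates, scaled so that they contribute almost nothing to $|f|$ and $|h|$.

\begin{theorem}\label{sharp1}
Let $\theta,\beta,\gamma>0$ and $\tau>\tau^*$. For some dimension $d$ there is a linear autonomous equation (\ref{sdde}), with $g\equiv0$ and $\delta\equiv\tau$, that has the following properties.

{\rm(a)} Conditions (\ref{F1}) and (\ref{F2}) hold with positive definite quadratic forms $U,U_1$, with $\alpha_1=2$, $\alpha_2=1$, $\beta_2=\beta$, $\beta_4=\bs^2\gamma$, and with some $\varpi,\beta_1$ such that $\varpi^2/(4\beta_1)=\theta$. In particular, Assumptions \ref{A1}--\ref{A3} hold with the given $\theta,\beta,\gamma$.

{\rm(b)} For some solution and some $\lambda>0$, $\int_0^\infty e^{-\lambda t}E^{\bar P}|X(t)|^2dt=\infty$. Hence both assertions in (\ref{concl}) fail.
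\end{theorem}

\begin{pf}
By Lemma \ref{det} with $\rho=\theta\tau^2/\beta$, there is $\phi\in L^2(\R_+)$ such that $R=I_{[0,\tau]}+K_\tau\phi$ satisfies
\[
\theta\|R\|_2^2>\beta\|\phi\|_2^2+\gamma.
\]
The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^2(\R_+)$, so we may take $\phi(t)=\sum_{j=1}^nc_je^{-jt}$. Choose $\kappa>0$ with
\begin{equation}\label{kappa}
\bs^2\kappa^2\|R\|_2^2>1,\qquad\bs^2\kappa^2(\beta\|\phi\|_2^2+\gamma)<\theta.
\end{equation}
For $\e>0$ consider the following system for $(p,z,w)\in\R\times\R^n\times\R$, in which $\zeta=\sum_jc_jz_j$:
\begin{equation}\label{lin}
\begin{aligned}
dp&=(\zeta-\e p)dt+\kappa w\,dB,\\
dz_j&=-jz_j\,dt+\kappa w\,dB,\qquad1\le j\le n,\\
\e\,dw&=(p(t)-p(t-\tau)-w)dt.
\end{aligned}
\end{equation}

{\it Step 1: instability.} Take the constant initial data $(0,0,1)$ and work under $\bar P$. Variation of constants and the stochastic Fubini theorem give
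\[
w(t)=e^{-t/\e}+\kappa\int_0^tR_\e(t-u)w(u)dB(u),
\]
where the kernel $R_\e$ decays exponentially and has Laplace transform
\[
\widehat R_\e(s)=\frac{(1-e^{-s\tau})(1+\widehat\phi(s))}{(1+\e s)(s+\e)}=\frac s{(1+\e s)(s+\e)}\widehat R(s).
\]
On the imaginary axis, the factor multiplying $\widehat R$ has modulus at most $1$, and it tends to $1$ as $\e\to0$ when $s\ne0$. By Plancherel's theorem, $\|R_\e\|_2\to\|R\|_2$. In view of (\ref{kappa}), we can fix $\e$ so that
\begin{equation}\label{eps}
\bs^2\kappa^2\|R_\e\|_2^2>1,\qquad\theta':=\bs^2\kappa^2\big(\beta\|\phi\|_2^2+\gamma+(\beta+n)\e\big)<\theta.
\end{equation}
As in \cite{AMR}, It\^o's isometry leads to a renewal equation for $m(t)=E^{\bar P}w(t)^2$:
\[
m(t)=e^{-2t/\e}+\bs^2\kappa^2\int_0^tR_\e(t-u)^2m(u)du.
\]
Choose $\lambda>0$ with $\bs^2\kappa^2\int_0^\infty e^{-\lambda t}R_\e^2dt\ge1$. Then $\tilde m=\int_0^\infty e^{-\lambda t}m\,dt$ satisfies $\tilde m\ge(\lambda+2/\e)^{-1}+\tilde m$, so $\tilde m=\infty$. This proves (b) in any linear coordinates.

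{\it Step 2: the Lyapunov inequality.} For $0<\varpi\le1$ put $\beta_1=\varpi^2/(4\theta)$ and use the coordinates $x=(p,\sqrt\varpi z,\varpi\e w)$. If $p'$ is the first coordinate of $y$ and $\mathbf 1=(1,\dots,1)$, the coefficients of (\ref{lin}) become
\[
f=\big(\zeta-\e p,\ -\sqrt\varpi(jz_j)_j,\ \varpi(p-p'-w)\big),\qquad h=\kappa w\,(1,\sqrt\varpi\mathbf 1,0).
\]
So (\ref{F1}) holds. Let $N(x)=p^2+|z|^2+w^2$ and $U(x)=\beta\e p^2+Q(z)+\theta\e w^2$, where
\[
Q(z)=\int_0^\infty\Big[\beta\Big(\sum_jc_jz_je^{-jt}\Big)^2+\e\sum_jz_j^2e^{-2jt}\Big]dt.
\]
The form $Q$ is positive definite, $\sum_jjz_j\partial_jQ=\beta\zeta^2+\e|z|^2$, and $Q(\mathbf 1)\le\beta\|\phi\|_2^2+n\e$. With implied constants independent of $\varpi,x,y$, we have
\begin{align*}
U_xf(x,x)&=2\beta\e p(\zeta-\e p)-\beta\zeta^2-\e|z|^2-2\theta w^2,\\
\beta_1|U_x|^2&=\theta w^2+O(\varpi)N(x),\\
\beta_2|f(x,y)|^2&=\beta(\zeta-\e p)^2+O(\varpi)(N(x)+N(y)),\\
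G(h^TU_{xx}h)+\beta_4|h|^2&\le\theta'w^2+O(\varpi)N(x).
\end{align*}
Adding these, we see that the left side of (\ref{F2}) is at most
\[
-\beta\e^2p^2-\e|z|^2-(\theta-\theta')w^2+O(\varpi)(N(x)+N(y)).
\]
Let $U_1=\frac13\min\{\beta\e^2,\e,\theta-\theta'\}N$. For small $\varpi$ the last expression is at most $-2U_1(x)+U_1(y)$, which proves (a).
\end{pf}

The system (\ref{lin}) does not satisfy (S), and only the ratio $\varpi^2/\beta_1$ was prescribed. The next construction satisfies all the hypotheses of \cite{FFMY}, with $\varpi$ and each $\beta_i$ prescribed separately.

\begin{theorem}\label{sharp2}
Let $\varpi,\beta_1,\dots,\beta_4>0$ with $4\beta_1\beta_2<1$, and let $\tau$ exceed the bound (\ref{add}). There is a scalar equation (\ref{sdde}), with $h\equiv0$ and $\delta\equiv\tau$, that satisfies (\ref{F1}), (\ref{F2}) and {\rm(S)} with $U_1=x^2$, and has a solution that is $\bar P$-a.s.\ equal to a positive periodic function. For this solution $\hE\int_0^\infty U_1(X(t),t)dt=\infty$.
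\end{theorem}

\begin{pf}
We use the constants (\ref{dict}) and put $\vartheta=\beta/\beta_2\in(0,1)$. Since $\varpi\tau_0=\sqrt{4\beta_1\beta_2\vartheta}<\sqrt\vartheta$, there is $\ell\in(\tau_0,\tau]$ with $\varpi\ell\le\sqrt\vartheta$. The constants
\[
q=\frac{\varpi\ell}{2\beta_1},\qquad\Delta=\theta\ell^2-\beta,\qquad c=\frac1{4\beta_2}-\beta_1
\]
are positive. The construction depends on a large parameter $T$, and all its functions of time are $2T$-periodic.

{\it Step 1: the periodic solution.} Extend $2T-|t|$ periodically from $[-T,T]$, and convolve it with a smooth even probability density that is supported in $[-1,1]$ and bounded by $1$. The result $\xi$ satisfies $T\le\xi\le2T$, $|\dot\xi|\le1$ and $|\ddot\xi|\le2$. It is affine with slope $\pm1$ where ${\rm dist}(t,T\mathbb Z)\ge1$. Put
\[
A=\{t:{\rm dist}(t,T\mathbb Z)\le\tau+2\},\qquad\omega(t)=1\wedge({\rm dist}(t,T\mathbb Z)-\tau-1)^+.
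\]
With $\lambda=\omega(t)(1-|x-y|/\ell)^+\in[0,1]$, define
\[
f_1(x,y,t)=(\vartheta-\varpi\ell\lambda)\dot\xi(t),\qquad g_1(x,y,t)=(1-\lambda)(1-\vartheta)\dot\xi(t)/\bs^2.
\]
Then $f_1$ satisfies (\ref{F1}). If $\omega(t)>0$, then $|\xi(t)-\xi(t-\tau)|=\tau\ge\ell$. So $\lambda=0$ at $(\xi(t),\xi(t-\tau),t)$ for every $t$, and
\begin{equation}\label{orbit}
(f_1+\bs^2g_1)(\xi(t),\xi(t-\tau),t)=\dot\xi(t).
\end{equation}

For the pair $(f_1,g_1)$, the left side of (\ref{F2}) is $U_t+\Phi(U_x)$, where
\[
\Phi(r)=rf_1(x,x,t)+G(2rg_1)+\beta_1r^2+\beta_2f_1^2+\beta_3g_1^2.
\]
There is $L_0$, independent of $T,x,y,t$, such that $|\Phi|\le L_0$ and $\Phi$ is $L_0$-Lipschitz on $|r|\le q+2$. We claim that
\begin{equation}\label{Phi}
\Phi(q\dot\xi(t))\le q-\Delta\qquad\mbox{for }t\notin A\mbox{ and all }x,y.
\end{equation}
For such $t$ we have $\omega=1$ and $|\dot\xi|=1$. The sum $\beta_2f_1^2+\beta_3g_1^2$ is convex in $\lambda$. At $\lambda=0$ it equals $\beta$, because $1-\vartheta=\beta\bs^4/\beta_3$. At $\lambda=1$ it equals $\beta_2(\vartheta-\varpi\ell)^2\le\beta$, because $\vartheta$ and $\varpi\ell$ both lie in $[0,\sqrt\vartheta]$. Therefore
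\[
\Phi(q\dot\xi)\le q(\vartheta-\varpi\ell)+q(1-\vartheta)+\beta_1q^2+\beta=q-\Delta.
\]

{\it Step 2: the function $U$.} Fix $\mu\in(0,1/8]$ with $8\mu L_0\le\Delta/2$. For large $T$ there is a smooth $T$-periodic function $m$ with
\[
\frac\mu T\le m\le\frac{2\mu}T,\qquad\dot m\le-\frac{L_0+1}{T^2}\ \mbox{ on }A,\qquad\dot m\le\frac{L_1}{T^3}\ \mbox{ on }\R,
\]
where $L_1$ is independent of $T$. Indeed, take a smooth $T$-periodic $\psi$ with values in $[0,2]$, equal to $2$ on $A$ and to $0$ at distance at least $1$ from $A$. Its mean $\bar\psi$ is $O(1/T)$. Solutions of $T^2\dot m=(L_0+1)(\bar\psi-\psi)$ are periodic with oscillation $O(T^{-2})$, and we take the one with minimum $\mu/T$.

Choose also a smooth $\Theta$ supported in $[-1,1]$ with
\[
\Theta(0)=0,\qquad\Theta'(0)=1,\qquad|\Theta|\le1/T,\qquad\Theta'\ge-1/T.
\]
An odd function that rises to a small height and then returns slowly to zero will do. Define
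\[
U(x,t)=m(t)x^2+q\dot\xi(t)\Theta(x-\xi(t)),
\]
so that
\[
U_x=2mx+q\dot\xi\Theta',\qquad U_t=\dot mx^2+q\ddot\xi\Theta-q\dot\xi^2\Theta'.
\]
The terms containing $\Theta$ vanish outside the strip $|x-\xi(t)|\le1$. For large $T$ we have $T/2\le x\le3T$ in this strip, and $U\ge\mu x^2/(2T)$ everywhere.

{\it Step 3: coefficients away from the periodic solution.} For the pair $(f_0,g_0)=(-U_x/(2\beta_2),0)$, the left side of (\ref{F2}) is $U_t-cU_x^2$. Outside the strip this is at most $(L_1T^{-3}-4c\mu^2T^{-2})x^2$. Inside the strip, for $T\ge2q/\mu$, there are three cases.
\begin{itemize}
\item If $t\in A$, then $U_t\le-(L_0+1)/4+3q/T$.
\item If $t\notin A$ and $q\Theta'>\mu/2$, then $U_t\le9L_1/T-\mu/2$.
\item If $t\notin A$ and $q|\Theta'|\le\mu/2$, then $U_x\ge\mu/2$, and hence $U_t-cU_x^2\le(9L_1+q)/T-c\mu^2/4$.
\end{itemize}
All these bounds are negative for large $T$. Thus $U_t-cU_x^2\le-c'x^2$ everywhere, for some $c'>0$ depending on $T$.

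{\it Step 4: coefficients near the periodic solution.} At $x=\xi(t)$ we have $|U_x-q\dot\xi|\le8\mu$ and $U_t=\dot m\xi^2-q\dot\xi^2$. For $t\in A$ this gives $U_t+\Phi(U_x)\le-1$. For $t\notin A$ and large $T$, (\ref{Phi}) gives
\[
U_t+\Phi(U_x)\le4L_1/T-\Delta+8\mu L_0\le-\Delta/4.
\]
Both estimates hold for all $y$. Now fix $T$. The derivatives of $U$ are uniformly continuous on the strip, and $\Phi$ depends on $(x,y)$ only through $x-y$. So there is $r_0\in(0,1)$ such that $U_t+\Phi(U_x)$ is bounded above by a negative constant for $|x-\xi(t)|\le r_0$ and all $y$.

{\it Step 5: the equation.} Put $\chi=(1-|x-\xi(t)|/r_0)^+$ and
\[
f=\chi f_1+(1-\chi)f_0,\qquad g=\chi g_1.
\]
Neither $\chi$ nor $f_0$ depends on $y$, so (\ref{F1}) holds. The left side of (\ref{F2}) is a convex function of the triple $(f(x,x,t),f(x,y,t),g(x,y,t))$. By Steps 3 and 4 it is at most $-\alpha_1x^2$ for some $\alpha_1>0$. Thus (\ref{F2}) holds with $U_1=x^2$ and any $\alpha_2\in(0,\alpha_1)$.

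The functions $f,g$ are globally Lipschitz and are bounded on the strip. Outside it, $f=-m(t)x/\beta_2$ and $g=0$. So (S) holds with $\bar\delta=0$, $q_1=q_2=1$, $\bar U=H=x^2$, $c_2=2\mu/(T\beta_2)$, $c_3=0$ and $c_1$ large. Under $\bar P$ we have $\langle B\rangle(t)=\bs^2t$. By (\ref{orbit}), the solution with initial data $\xi|_{[-\tau,0]}$ is then $\xi$.
\end{pf}

The restriction $4\beta_1\beta_2<1$ is a natural one. If $g=h=0$, $U_1=x^2$ and $4\beta_1\beta_2\ge1$, then (\ref{F2}) at $y=x$ gives $U_t\le-(\alpha_1-\alpha_2)x^2$, which is impossible for $U\ge0$.

\begin{expl}{\rm
Let $\bs=1$, $f=-x^3-y$ and $g=0$. Take either $h=\frac12e^{-t}$, which is equation (\ref{test}), or the superlinear noise $h=\frac12x^2$. Put
\[
U=x^2+\tfrac12x^4+e^{-2t},\qquad U_1=x^2+x^4+x^6+e^{-2t}.
\]
Completing the square gives $U_xf+f^2=(x-y)^2-(x+x^3)^2$. With $\beta=1$ and $\gamma=4$, the left side of (\ref{H}) is therefore at most
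\[
(x-y)^2-x^2-2x^4-x^6-2e^{-2t}+(5+3x^2)h^2.
\]
The last term is at most $\frac54e^{-2t}+\frac34x^2$ in the first case, and equals $\frac54x^4+\frac34x^6$ in the second. In both cases (\ref{H}) holds with $\theta=1$, $\alpha_1=\frac14$ and $\alpha_2=0$. Since $\Lambda=4>2\sqrt3\ge J(1)$, we have $\tau^*=1$.

By Theorem \ref{main} and Proposition \ref{qs}, for every Borel delay $\delta:\R_+\to[0,1]$,
\[
\hE\int_0^\infty\big(X^2(t)+X^4(t)+X^6(t)\big)dt<\infty\qquad\mbox{and}\qquad X(t)\to0\ \mbox{ q.s.}
\]
If $\sup\delta<1$, then $\hE[X^2(t)+X^4(t)]$ decays exponentially by Proposition \ref{mom}, because $U\le U_1$. For (\ref{test}), much of the gain over the bound $0.08$ comes from the better constants that (\ref{H}) allows. We do not claim that $1$ is the stability threshold of these two particular equations.
}\end{expl}

\section{Conclusion}

The largest delay that the constants of the Lyapunov inequality (\ref{H}) can certify is the number $\tau^*$ in (\ref{taustar}). Up to and including this value, Assumptions \ref{A1}--\ref{A3} give integrability and boundedness under the upper expectation. Above it, both can fail for a linear system with constant delay. Under the hypotheses of \cite{FFMY} the bound becomes (\ref{add}), which is optimal there when $4\beta_1\beta_2<1$. The case $\underline\sigma=\bs$ is included, so the results also apply to classical Brownian motion. The proof of Lemma \ref{key} uses that the delay is deterministic, and we have not determined the optimal bound for delays that depend on the noise.

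\end{document}
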